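# Indirect regression with a singular Gram matrix: how the rank governs the rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a regression model in which each observation comes from one of $m$ unknown functions, selected by a hidden label with known distribution. The available estimators invert the Gram matrix of the label distributions. We ask what can be achieved when this matrix has rank $r<m$. Over Hölder balls of smoothness $s>1/2$, the best squared uniform risk that rank $r$ allows is of order $(\ln n/n)^{2s/(2\kappa s+1)}$ with $\kappa=2\lceil m/r\rceil-1$, and an adaptive wavelet estimator attains it. For $s$ large enough, almost every choice of $r$ label distributions achieves $\kappa=\lceil(2m-1)/r\rceil$, and this value is sharp. An unknown, smoothly varying noise changes the best exponent to $2\lceil(m-1)/(r-1)\rceil-1$.

**Keywords** indirect nonparametric regression · singular Gram matrix · minimax rate · wavelets · moments · Borsuk–Ulam theorem.

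**Mathematics Subject Classification** 62G08, 62G20.

## 1 Introduction

The data are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with
$$Y_i=f_{V_i}(X_i)+\xi_i. \tag{1}$$
Here $X_i$ is uniform on $[0,1]$, $\xi_i$ is a centered noise, and the hidden label $V_i\in\{1,\dots,m\}$ is independent of $(X_i,\xi_i)$. The weights $w(i)=(\mathbb P(V_i=d))_{d\le m}$ are known, and the target is $f=(f_1,\dots,f_m)$.

Chesneau and Fadili [7] estimate each $f_\nu$ by wavelet thresholding, assuming that
$$\Gamma_n=\frac1n\sum_{i=1}^n w(i)w(i)^T$$
is invertible. This takes at least as many different label distributions as there are functions. *What is the price of having only $r<m$ of them, and does it matter how they are chosen?*

**Examples of application** In the sensor network described in [7], $V_i$ is the unidentified sensor behind the $i$-th reading, and its distribution reflects the geometry of the network. A receiver with three possible positions and twelve sensors gives $r=3$ and $m=12$. The same situation arises when $m$ subpopulations are sampled through $r$ sites of known composition.

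Inversion of the Gram matrix is the standard tool for mixtures with varying weights, from [12] to the recent work [9]. Nonparametric mixtures of regressions have also been studied without it, under conditions that keep the components apart or make them cross transversally [1, 6].

The closest results without separation concern one sample and constant functions. There an $m$-atomic mixing distribution is determined by $2m-1$ moments, and its minimax rate is $n^{-1/(4m-2)}$ [10, 17]. See [11] for local refinements and [4] for colliding point sources. We know of no result on the ranks between $1$ and $m$, even for constant functions.

**Contributions** We determine the best rate for every rank. The lower bound follows from the Borsuk–Ulam theorem and holds for all weights. It is attained by splitting the functions into $r$ groups.

The main work concerns weights that the statistician cannot choose. For almost all of them, the $2m-1$ moment conditions can be shared among the $r$ distributions, stably through all collisions of the functions. The resulting exponent is the optimal one when it is odd. When it is even, it exceeds the optimal one by one, and this loss occurs on an open set of weights.

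**Paper organization** Section 2 lists the assumptions and Section 3 the function classes. Section 4 defines the estimator and Section 5 states the results. Section 6 records what remains open. The proofs are in Section 7.

## 2 Model assumptions

Powers of vectors are taken coordinatewise. We write $|\cdot|$ for Euclidean norm, length or cardinality, and $\|f\|_\infty=\max_d\sup_x|f_d(x)|$.

**Assumptions on $(V_i)$.** A *scheme* is an $r\times m$ matrix $A$ of rank $r$ whose rows are probability vectors. The weights *follow* $A$ if, for large $n$, they span the row space of $A$ and the nonzero eigenvalues of $\Gamma_n$ stay bounded away from zero. Cycling through the rows is an example. We use two kinds of schemes.

- In a *block scheme*, the supports of the rows partition $\{1,\dots,m\}$, and distinct subsets of a block have distinct probabilities. Probabilities proportional to $1,2,4,\dots$ will do.
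- A scheme is *generic* if its row space has a basis whose $rm$ entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every scheme is generic, as one sees by multiplying the rows by independent uniform scalars.

**Assumptions on $(\xi_i)$.** The pairs $(X_i,\xi_i)$ are i.i.d. and $\mathbb E(\xi_1\mid X_1)=0$. For an integer $\kappa$ and a known $B$, we assume $\mathbb E(\xi_1^{2\kappa}\mid X_1)\le B$ and one of the following.

- $(\mathrm K_\kappa)$: $\xi_1$ is independent of $X_1$ and its first $\kappa$ moments are known.
- $(\mathrm U_\kappa)$: the functions $\rho_k(x)=\mathbb E(\xi_1^k\mid X_1=x)$, $2\le k\le\kappa$, are unknown elements of the ball $\mathcal H^s(B)$ defined below.

**Assumption on $(f_d)$.** All $m$ functions belong to $\mathcal H^s(L)$, with $L$ known and $s$ unknown. In [7] only the target function has to be smooth.

## 3 Wavelets and Hölder balls

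**Wavelets.** For a dyadic interval $I\subset[0,1]$, let $\phi_I=|I|^{-1/2}\mathbf 1_I$ be the Haar scaling function. For a bounded vector-valued $\Delta$, set
$$\|\Delta\|_*=\sup_I\Big|\int_0^1\Delta\,\phi_I\Big|.$$

**Hölder balls.** Let $\ell=\lceil s\rceil-1$. The ball $\mathcal H^s(L)$ consists of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le L|x-x'|^{s-\ell}$.

Put $\mathcal F_s=\mathcal H^s(L)^m$. These sets are compact in the uniform norm and decrease with $s$, and $\mathcal F_s=\bigcap_{t<s}\mathcal F_t$.

## 4 Estimators

**Wavelet coefficient estimators.** Assume $(\mathrm K_\kappa)$. For $1\le k\le\kappa$ and dyadic $I$ with $|I|\ge1/n$, we estimate
$$\alpha_{I,k}(f)=\int_0^1Af^k\,\phi_I\in\mathbb R^r.$$
Define $H_0=1$ and $H_k(y)=y^k-\sum_{l<k}\binom kl\mathbb E(\xi_1^{k-l})H_l(y)$, so that $\mathbb EH_k(t+\xi_1)=t^k$.

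Let $\omega(i)=A\Gamma_n^+w(i)$, where $\Gamma_n^+$ is the pseudo-inverse. These vectors are bounded and $n^{-1}\sum_i\omega(i)w(i)^T=A$. Hence the average of
$$Z_i=\omega(i)H_k(Y_i)\phi_I(X_i)$$
is unbiased for $\alpha_{I,k}(f)$, and $\mathbb E|Z_i|^2\le\sigma^2$ for a known constant $\sigma$. Set
$$\gamma_n=\sigma\sqrt{n/\ln n},\qquad\lambda_n=\sigma\sqrt{\ln n/n}.$$
To obtain $\widehat\alpha_{I,k}$, replace by zero each coordinate of $Z_i$ whose modulus exceeds $\gamma_n$, average over $i$, and round to the nearest multiple of $\lambda_n$.

**Smoothest-fit estimator.** Call $g$ *admissible* if every coordinate of every $\widehat\alpha_{I,k}-\alpha_{I,k}(g)$ has modulus at most $8\lambda_n$. Let $\widehat s$ be the largest $t\in[1/2,n]$ for which $\mathcal F_t$ contains an admissible element. Let $\widehat f$ be an admissible element of $\mathcal F_{\widehat s}$, or $0$ if there is no such $t$.

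*Remark 1* The maximum exists by compactness. Rounding leaves finitely many possible inputs, so $\widehat f$ is measurable. The truncation comes from [8] and is also used in [7]. Fitting under multiscale constraints goes back to Nemirovski [14].

## 5 Results

Set
$$\kappa_0=2\Big\lceil\frac mr\Big\rceil-1,\qquad\kappa_1=\Big\lceil\frac{2m-1}r\Big\rceil,\qquad\kappa_2=2\Big\lceil\frac{m-1}{r-1}\Big\rceil-1.$$
Then $\kappa_0$ is the largest odd integer not exceeding $\kappa_1$. Write
$$R_n=\inf_{\widetilde f}\sup_{f\in\mathcal F_s}\mathbb E\|\widetilde f-f\|_\infty^2,\qquad v_n(\kappa)=\Big(\frac{\ln n}n\Big)^{2s/(2\kappa s+1)}.$$
All statements are for $n$ large enough.

**Theorem 1 (Lower bound for all weights)** *Let $s>0$ and let the noise be standard Gaussian. There is $c=c(m,s,L)>0$ such that, whenever $\Gamma_n$ has rank at most $r$,*
$$R_n\ge c\,v_n(\kappa_0),$$
*and the minimax mean integrated squared error (MISE) is at least $c\,n^{-2s/(2\kappa_0s+1)}$.*

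**Theorem 2 (Block schemes are optimal)** *Let $s>1/2$. Let the weights follow a block scheme with blocks of size at most $\lceil m/r\rceil$, and assume $(\mathrm K_{\kappa_0})$. Then $\widehat f$, built with $\kappa=\kappa_0$, satisfies*
$$\sup_{f\in\mathcal F_s}\mathbb E\|\widehat f-f\|_\infty^2\le C\,v_n(\kappa_0).$$

Thus $\widehat f$ is adaptively rate-optimal in uniform norm, and optimal up to a logarithmic factor for the MISE. For $r=m$ we recover the rate of [7]. Losing a single rank already raises $\kappa_0$ from $1$ to $3$, after which the rank can fall to $\lceil m/2\rceil$ at no further cost in rate.

**Theorem 3 (Almost every scheme)** *Let $2\le r<m$, $s>1/2$ and $s\ge\kappa_1/2-1$. Let the weights follow a generic scheme $A$, and assume $(\mathrm K_{\kappa_1})$.*

*(i) The estimator $\widehat f$, built with $\kappa=\kappa_1$, satisfies*
$$\sup_{f\in\mathcal F_s}\mathbb E\|\widehat f-f\|_\infty^2\le C\,v_n(\kappa_1).$$

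*(ii) With standard Gaussian noise, the bounds of Theorem 1 hold for estimating any single $f_\nu$, with $c$ depending on $A$. So if $\kappa_1$ is odd, $v_n(\kappa_1)$ is the minimax rate for every $f_\nu$.*

*(iii) If $\kappa_1$ is even, there is a nonempty open set of schemes on which $R_n\ge c\,v_n(\kappa_1)$ with standard Gaussian noise.*

Under $(\mathrm U_\kappa)$, the supremum in $R_n$ also runs over the law of the noise.

**Theorem 4 (Unknown noise)** *Let $2\le r\le m$ and $s>1/2$, and assume $(\mathrm U_{\kappa_2})$ with $B\ge B_0(m)$. Then $R_n\ge c\,v_n(\kappa_2)$ whenever $\Gamma_n$ has rank at most $r$. For a suitable block scheme, an estimator not depending on $s$ attains this rate. If the unknown noise is restricted to be independent of $X_1$, one still has $R_n\ge c\,n^{-1/\kappa_2}$.*

For $m=12$ the exponents are as follows.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 to 11 |
|---|---|---|---|---|---|---|---|
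| $\kappa_0$ | 11 | 7 | 5 | 5 | 3 | 3 | 3 |
| $\kappa_1$ | 12 | 8 | 6 | 5 | 4 | 4 | 3 |
| $\kappa_2$ | 21 | 11 | 7 | 5 | 5 | 3 | 3 |

*Remark 2* The proofs also give the moment comparison
$$|\theta-\theta'|^\kappa\le C\max_{k\le\kappa}|A(\theta^k-\theta'^k)|,\qquad\theta,\theta'\in[-L,L]^m, \tag{2}$$
with $\kappa=\kappa_0$ for the schemes of Theorem 2 and $\kappa=\kappa_1$ for those of Theorem 3. For generic schemes this is a counterpart, for $r$ samples with known weights, of the one-sample comparison in [17]. It shows that moment fitting estimates constant functions at the rate $n^{-1/(2\kappa)}$.

## 6 Conclusion and perspectives

Invertibility of $\Gamma_n$ is one end of a trade-off: with rank $r$, about $2m/r$ moments of the response are needed, and that many suffice for almost all weights. The following points are not settled here.

- When $\kappa_1$ is even, the rate of a generic scheme lies between $v_n(\kappa_1-1)$ and $v_n(\kappa_1)$. We identify it only on an open set.
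- For generic schemes and $1/2<s<\kappa_1/2-1$, Propositions 1 and 6 give the upper bound $(\ln n/n)^{2s/((\kappa_1-1)(2s+1))}$, which may not be sharp. We give no upper bound for $s\le1/2$.
- For unknown noise independent of $X_1$, the upper and lower bounds match when $\kappa_2=\kappa_0$, and leave a gap otherwise.
- Computing $\widehat f$ is a nonconvex problem, and we claim no efficient algorithm.

## 7 Proofs

The constants $c,C>0$ may change from line to line and do not depend on $n$, $f$ or $g$. Put $s_1=\min(s,1)$ and
$$\delta_\kappa(f,g)=\max_{1\le k\le\kappa}\|A(f^k-g^k)\|_*.$$
Except in the lower bounds, $s>1/2$. We use three classical facts.

- *Borsuk–Ulam* [13]. A continuous odd map from the unit sphere of $\mathbb R^N$ to $\mathbb R^{N'}$, with $N'<N$, has a zero.
- *Markov and Remez* [5]. For polynomials $p$ of bounded degree on an interval $J$, $\sup_J|p'|\le C|J|^{-1}\sup_J|p|$. For each $t>0$ there is $c>0$ such that $\{x\in J:|p(x)|<c\sup_J|p|\}$ has measure at most $t|J|$.
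- *Lüroth, polynomial form* [15]. A field between $\mathbb R$ and $\mathbb R(y)$ that contains a nonconstant polynomial equals $\mathbb R(Q)$ for a polynomial $Q$. Its polynomial elements lie in $\mathbb R[Q]$.

### 7.1 Auxiliary results

**Proposition 1** *Assume $(\mathrm K_\kappa)$. Suppose that $\delta_\kappa(f,g)\ge c\|f-g\|_\infty^\beta$ on $\mathcal F_s$, with $\beta\ge1$. Then $\sup_{\mathcal F_s}\mathbb E\|\widehat f-f\|_\infty^2\le C(\ln n/n)^{1/\beta}$.*

**Proof of Proposition 1.** Truncation biases each coordinate by at most $\sigma^2/\gamma_n=\lambda_n$. By Bernstein's inequality, a truncated average deviates from its mean by more than $6\lambda_n$ with probability at most
$$2\exp\Big(-\frac{36n\lambda_n^2}{2(\sigma^2+4\gamma_n\lambda_n)}\Big)=2n^{-3.6}.$$
There are $O(n)$ coordinates, so $f$ is admissible with probability at least $1-Cn^{-2}$.

On that event $\widehat s\ge s$, hence $\widehat f\in\mathcal F_s$. Intervals shorter than $1/n$ contribute at most $Cn^{-1/2}$ to $\delta_\kappa$, so $\delta_\kappa(f,\widehat f)\le C\lambda_n$. Off that event the loss is at most $4L^2$. □

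**Proposition 2** *Let the noise be standard Gaussian. Let $\theta,\theta'\in[-1,1]^m$ satisfy $\theta_\nu\ne\theta'_\nu$ and $\langle w(i),\theta^k-\theta'^k\rangle=0$ for all $i$ and all $k<\kappa$. Then the minimax squared uniform risk for $f_\nu$ is at least $c\,v_n(\kappa)$, and its minimax MISE is at least $c\,n^{-2s/(2\kappa s+1)}$. The constant depends only on $\kappa,s,L$ and a lower bound for $|\theta_\nu-\theta_\nu'|$.*

**Proof of Proposition 2.** Let $U,U'$ take values in $[-2,2]$ and share their moments of order less than $\kappa$. Let $Z$ be an independent standard Gaussian variable with density $\varphi$, and let $|t|\le1$.

By Taylor's formula in $t$, the densities of $tU+Z$ and $tU'+Z$ differ by at most $C|t|^\kappa e^{C|y|}\varphi(y)$. Both exceed $ce^{-2|y|}\varphi(y)$. Bounding the Kullback divergence by the $\chi^2$ divergence gives the familiar estimate (compare [17])
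$$\mathrm{KL}(tU+Z,\;tU'+Z)\le Ct^{2\kappa}. \tag{3}$$

Take a smooth $\psi$ supported in $(0,1)$ with $0\le\psi\le\psi(1/2)=1$. On the cell $[l/N,(l+1)/N]$, set $t(x)=c_0N^{-s}\psi(Nx-l)$ and let $f$ be either $t\theta$ or $t\theta'$. For small $c_0$, all $2^N$ choices lie in $\mathcal F_s$.

Changing one cell moves $f_\nu$ by $cN^{-s}$ in uniform norm and by $cN^{-2s-1}$ in squared $\mathbb L^2$ norm. By (3), it costs a divergence of at most $CnN^{-2\kappa s-1}$.

Assouad's lemma [16, Theorem 2.12] with $N=\lceil n^{1/(2\kappa s+1)}\rceil$ gives the MISE bound. For the uniform risk, take $N=\lceil C_1(n/\ln n)^{1/(2\kappa s+1)}\rceil$, with $C_1$ so large that the divergence is at most $(\ln N)/10$. Then apply [16, Theorem 2.5] to one choice and its $N$ neighbors. □

The next lemma is the usual dyadic argument for Young integrals.

**Lemma 1** *Let $I$ be dyadic. Let $\Phi$ be matrix-valued on $I$, with $\|\Phi(x)\|\le M$ and $\|\Phi(x)-\Phi(x')\|\le M(|x-x'|/|I|)^{s_1}$. Then*
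$$\Big|\int_I\Phi\Delta\Big|\le CM|I|^{1/2}\|\Delta\|_*.$$

**Proof of Lemma 1.** Split $I$ into $2^l$ equal parts, and let $\Phi_l$ take on each part the value of $\Phi$ at its left end. Then $|\int_I\Phi_0\Delta|\le M|I|^{1/2}\|\Delta\|_*$, and
$$\Big|\int_I(\Phi_l-\Phi_{l-1})\Delta\Big|\le2^l\cdot M2^{-ls_1}\cdot(2^{-l}|I|)^{1/2}\|\Delta\|_*.$$
The series converges because $s_1>1/2$. □

In particular, multiplication by a function in a Hölder ball of order $s$ is bounded for $\|\cdot\|_*$. By the binomial formula, for $y_0\in\mathcal H^s(L)$ and $k\le\kappa$,
$$\|A((f-y_0)^k-(g-y_0)^k)\|_*\le C\delta_\kappa(f,g). \tag{4}$$

**Lemma 2** *Let $f,g\in\mathcal F_s$, $\varepsilon=\|f-g\|_\infty>0$ and $h=(\varepsilon/2L)^{1/s}$. There are an index $\nu$ and an interval $I_0=[x_0,x_0+ch]\subset[0,1]$ with $|f_\nu(x_0)-g_\nu(x_0)|\ge\varepsilon/2$, such that every difference $v$ of two of the $2m$ functions $f_d,g_d$ satisfies*
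$$|v(x)-v(x')|\le C(|v(x_0)|+\varepsilon)(|x-x'|/h)^{s_1},\qquad x,x'\in I_0. \tag{5}$$

**Proof of Lemma 2.** Note that $h\le1$. On an interval $J$ with $|J|\le h$, each $v$ is within $\varepsilon$ of a Taylor polynomial $p_v$. Moreover, on $J$,
$$|v(x)-v(x')|\le C(\sup\nolimits_J|v|+\varepsilon)(|x-x'|/|J|)^{s_1}. \tag{6}$$
This is immediate for $s\le1$. For $s>1$ it follows from $|v'-p_v'|\le\varepsilon/|J|$ and Markov's inequality.

Choose $\nu$ with $\|f_\nu-g_\nu\|_\infty=\varepsilon$, and apply (6) to $f_\nu-g_\nu$ on an interval of length $h$ containing a maximizer of its modulus. This gives an interval $J$ of length $2ch$ on which $|f_\nu-g_\nu|\ge\varepsilon/2$.

There are at most $4m^2$ differences. By Remez's inequality, some $x_0$ in the left half of $J$ satisfies $\sup_J|p_v|\le C|p_v(x_0)|$ for all of them. Now (6) gives (5). □

**Proposition 3** *For a block scheme with blocks of size at most $q$, and $\kappa=2q-1$, we have $\delta_\kappa(f,g)\ge c\|f-g\|_\infty^{\kappa+1/(2s)}$ on $\mathcal F_s$.*

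**Proof of Proposition 3.** Use the notation of Lemma 2. Let $D$ be the block containing $\nu$, with probabilities $p_d$. Let $v$ range over the $2|D|$ functions $f_d-f_\nu$ and $g_d-f_\nu$, $d\in D$.

Choose $t\in[\varepsilon/8,\varepsilon/4]$ at distance at least $\varepsilon/(64m)$ from every $|v(x_0)|$. By (5), there is a dyadic $I\subset I_0$ with $|I|\ge ch$ on which each $|v(x)|-t$ has the same sign as at $x_0$ and has modulus at least $c(|v(x_0)|+\varepsilon)$. For $x\in I$, put
$$\Pi_x(y)=\prod_v(y-v(x)),\qquad P_x(y)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=t}\frac{\Pi_x(\zeta)-\Pi_x(y)}{(\zeta-y)\Pi_x(\zeta)}\,d\zeta.$$
The polynomial $P_x$ has degree at most $\kappa$, and $P_x(v(x))=\mathbf 1_{\{|v(x)|<t\}}$.

Each factor $(\zeta-v(x))^{-1}$ is bounded by $C/\varepsilon$, and by (5) its increments are at most $C\varepsilon^{-1}(|x-x'|/h)^{s_1}$. The contour has length $O(\varepsilon)$. So the coefficients of $P_x$ satisfy the hypothesis of Lemma 1 with $M=C\varepsilon^{-\kappa}$.

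The function
$$\sum_{d\in D}p_d\big(P_x(f_d-f_\nu)-P_x(g_d-f_\nu)\big)$$
is constant on $I$. It is a combination of the $p_d$ with coefficients in $\{0,\pm1\}$, in which $p_\nu$ has coefficient $1$. Its modulus is therefore at least $c$. Integrating over $I$ and using Lemma 1 and (4), we get
$$c|I|\le C\varepsilon^{-\kappa}|I|^{1/2}\delta_\kappa(f,g),$$
which is the claim. For constant functions, the same identity without integration gives (2). □

From here through Proposition 6, $A$ is generic, $2\le r<m$ and $\kappa=\kappa_1$, so that $3\le\kappa\le m$. A change of basis of the row space alters $\delta_\kappa$ by bounded factors. We may thus assume that the entries of $A$ are algebraically independent. Its columns are denoted by $a_d$, and $A_D=(a_d)_{d\in D}$.

A *configuration* on a nonempty $D\subset\{1,\dots,m\}$ is a family $z=(\theta_d,\theta'_d)_{d\in D}$ of real *points*. It is *normalized* if its smallest point is $0$ and its largest is $1$. For a polynomial $P$, set
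$$\mu_z(P)=\sum_{d\in D}a_d\big(P(\theta_d)-P(\theta_d')\big),$$
and put $\|\mu_z\|=\max_{k<2m}|\mu_z(y^k)|$ and $\varepsilon(z)=\max_d|\theta_d-\theta'_d|$. Three facts hold for configurations in $[-2,2]$.

(a) $|\mu_z(P)|\le C_P\|\mu_z\|$. Indeed, $P$ can be reduced modulo the monic polynomial whose roots are the points.

(b) If $\varepsilon(z)>0$, then $\|\mu_z\|>0$, because a Lagrange polynomial produces a nontrivial $\{0,\pm1\}$-combination of columns. By compactness, $\|\mu_z\|$ is bounded below when $\varepsilon(z)$ is.

(c) If the points of $D'\subset D$ are at distance at least $c$ from those of $D\setminus D'$, then $\|\mu_{z|D'}\|\le C\|\mu_z\|$. Indeed, the monic polynomials of the two groups have resultant bounded below. So $U_1\Pi_{D'}+U_2\Pi_{D\setminus D'}=1$ with bounded coefficients, and $\mu_{z|D'}(P)=\mu_z(PU_2\Pi_{D\setminus D'})$.

Write $\mathrm{td}(X/Y)$ for the transcendence degree of $\mathbb Q(X,Y)$ over $\mathbb Q(Y)$, and $\mathrm{td}(X)$ when $Y$ is empty. We repeatedly use $\mathrm{td}(X/Y)\le\mathrm{td}(Z/Y)+\mathrm{td}(X/Y,Z)$.

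Counting parameters to prove generic injectivity is familiar from phase retrieval [3]. Here the moment equations can be dependent, which Lemma 3 handles. The points can also collide at many scales, which Proposition 4 handles.

**Lemma 3** *Let $z$ be normalized, with $\theta_d\ne\theta_d'$ for all $d\in D$. Let $j$ be the rank of the vectors $\theta^k-\theta'^k$, $1\le k\le K$, and let $\tau=\mathrm{td}(z)$. If $\tau\ge rj$, then*
$$\tau-rj\le2|D|-2-rK.$$

**Proof of Lemma 3.** If $j=K$, use $\tau\le2|D|-2$. Suppose $j<K$. Apply to $z$ an affine map whose two coefficients are algebraically independent over $\mathbb Q(z)$. This preserves $j$ and raises the transcendence degree to $\tau+2$.

Let $\mathcal L$ be the space of polynomials of degree at most $K$, without constant term, such that $P(\theta_d)=P(\theta'_d)$ for all $d$. It has dimension $K-j\ge1$. By Lüroth's theorem it generates a field $\mathbb R(Q)$, where $Q$ is monic of degree $e\le K$ and $Q(0)=0$.

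With $N=\lfloor K/e\rfloor$, the space $\mathcal L$ lies in $\mathrm{span}(Q,\dots,Q^N)$ and has codimension $i=N-K+j$ there. It is therefore cut out by $i$ of the pairs. Let $F$ be the field generated by these pairs and the coefficients of $Q$. Then $\mathrm{td}(F)\le e-1+2i$, and $\mathcal L$ has a basis $\mathbf P$ in $F[y]$.

Suppose $e=1$, so that $i=j$. Write $y\,G_2(\mathbf P(y))=G_1(\mathbf P(y))$, with polynomials $G_1,G_2$ and $G_2\circ\mathbf P\ne0$. Distinct complex numbers $y,y'$ with $\mathbf P(y)=\mathbf P(y')$ must be roots of $G_2\circ\mathbf P$. Such pairs thus form a finite set defined over $F$, so they are algebraic over $F$. This gives $\tau+2\le2j\le rj$, a contradiction.

So $e\ge2$. Each of the other $|D|-i$ pairs satisfies a nontrivial equation over $F$, whence $\tau+2\le|D|+e-1+i$. Since $j=K-N+i$,
$$0\le\tau-rj\le|D|+e-3-r(K-N).$$
It follows that
$$\tau-rj\le2(\tau-rj)\le2|D|-2-rK+\big[2(e-2)-r(K-2N)\big].$$
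The bracket is nonpositive, because $K-2N\ge(e-2)N\ge e-2$ and $r\ge2$. □

A *limit on $D$* is a nonzero multiple $T$ of a pointwise limit of $\mu_{z_l}/\|\mu_{z_l}\|$, where the $z_l$ are normalized configurations on $D$ with $\varepsilon(z_l)>0$. By (a), every such sequence has a convergent subsequence, and the limit is nonzero.

The *order* of $T$ is the largest $K\ge0$ such that $T(y^k)=0$ for all $k\le K$. Its *leading vector* is $b=T(y^{K+1})$. The induction on clusters below follows the tree decomposition of [10] and is inspired by degenerations of differentials [2].

**Proposition 4** *Every limit on $D$, of order $K$ and with leading vector $b$, satisfies*
$$\mathrm{td}(A_D/b)\le(r+2)|D|-1-r(K+1), \tag{7}$$
$$rK\le2|D|-2. \tag{8}$$

**Proof of Proposition 4.** If $T$ is scaled so that one coordinate of $b$ equals $1$, then $r|D|\le r-1+\mathrm{td}(A_D/b)$. So (7) implies (8). We prove (7) by induction on $|D|$, and may assume $z_l\to z$.

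*Case $\varepsilon(z)>0$.* This case includes $|D|=1$. By (b), $T=\lambda\mu_z$ for a scalar $\lambda$. An index with $\theta_d=\theta'_d$ contributes at most $r$ to the left side of (7) and $r+2$ to the right side, so we discard such indices. Normalizing again preserves $K$, and preserves $b$ after a change of $\lambda$.

Take $j$ and $\tau$ as in Lemma 3. Each row of $A_D$ satisfies $j$ independent linear equations over $\mathbb Q(z)$. Hence $r|D|\le\tau+r(|D|-j)$, that is, $\tau\ge rj$.

The relation $A_D(\theta^{K+1}-\theta'^{K+1})=b/\lambda\ne0$ adds one independent equation per row. Therefore
$$\mathrm{td}(A_D/b)\le\tau+1+r(|D|-j-1),$$
and Lemma 3 gives (7).

*Case $\varepsilon(z)=0$.* The distinct points $c_i$ of $z$ partition $D$ into at least two sets $D_i$. By (a) and (c), along a subsequence, $T=\sum_iT_i$, where $T_i$ is the limiting contribution of $D_i$. If $\varepsilon(z_l|D_i)=0$ along the subsequence, then $T_i=0$, and we set $K_i=0$.

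Otherwise, after a further extraction, write $z_l|D_i=c_{i,l}+t_l\widetilde z_l$, with $\widetilde z_l$ normalized and $t_l\to0$. We may assume that $\mu_{\widetilde z_l}/\|\mu_{\widetilde z_l}\|$ tends to a limit $S_i$, of order $K_i$ and with leading vector $b_i$. Then
$$\frac{\mu_{z_l|D_i}((y-c_{i,l})^k)}{\|\mu_{z_l}\|}=\frac{\|\mu_{\widetilde z_l}\|}{\|\mu_{z_l}\|}\,t_l^k\,\big(S_i(y^k)+o(1)\big).$$
The left side converges. So the scalar factor on the right is bounded for $k=K_i+1$ and tends to zero for larger $k$. Thus $T_i((y-c_i)^k)$ is a multiple of $b_i$ for $k=K_i+1$. It vanishes for $k>K_i+1$ and for $k=0$.

By induction, $rK_i\le2|D_i|-2$ for all $i$. Put $\ell=K-\sum_iK_i$. If $\ell<0$, then $r(K+1)\le2|D|-4$, and (7) follows from $\mathrm{td}(A_D/b)\le r|D|$.

Suppose $\ell\ge0$. By the description of the $T_i$, there are vectors $\beta_i$, each zero or a multiple of $b_i$, such that
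$$T(P)=\sum_ip(c_i)\beta_i\quad\text{whenever}\quad P'=(K+1)\,p\prod_i(y-c_i)^{K_i}.$$
This sum is $0$ if $\deg p<\ell$, and it is $b$ if $p$ is monic of degree $\ell$. Let $J=\{i:\beta_i\ne0\}$ and pick $i_0\in J$. Then
$$\sum_{i\in J}(c_i-c_{i_0})^k\beta_i=b\,\mathbf 1_{\{k=\ell\}},\qquad0\le k\le\ell.$$
By Vandermonde's determinant, $|J|\ge\ell+1$ and these equations are independent. They involve $|J|-1$ nonzero differences $c_i-c_{i_0}$, so
$$\mathrm{td}\big((\beta_i)_{i\in J}/b\big)\le|J|-1+r(|J|-\ell-1).$$
For $i\in J$, the induction hypothesis applied to a multiple of $S_i$ gives
$$\mathrm{td}(A_{D_i}/\beta_i)\le(r+2)|D_i|-rK_i-(r+1).$$
For $i\notin J$, we have $\mathrm{td}(A_{D_i})=r|D_i|\le(r+2)|D_i|-rK_i$. Adding these bounds yields (7). □

Let $\pi_D$ be the orthogonal projection of $\mathbb R^r$ with kernel $E_D=\mathrm{span}(a_d:d\notin D)$. Call $D$ *small* if $|D|\le m-r$. In that case $\pi_D=0$. If $D$ is not small, the columns outside $D$ are linearly independent.

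**Proposition 5** *(i) Every configuration $z$ on $D$ with points in $[-2,2]$ and diameter at least $1/2$ satisfies*
$$\|\mu_z\|\le C\Big(\sum_{k<\kappa}|\mu_z(y^k)|+|\pi_D\mu_z(y^\kappa)|\Big).$$
*(ii) If $D$ is small, every configuration on $D$ with points in $[0,1]$ satisfies $\|\mu_z\|\ge c\,\varepsilon(z)^{\kappa-1}$.*

**Proof of Proposition 5.** (i) Normalization changes both sides by bounded factors. If the inequality fails, some limit $T$ on $D$ has $T(y^k)=0$ for $k<\kappa$ and $T(y^\kappa)\in E_D$. Since $r\kappa\ge2m-1$, (8) forces $K=\kappa-1$.

So $b$ is a nonzero combination of the $m'=m-|D|$ other columns. Scale $T$ so that one coefficient of this combination is $1$. Then (7) gives
$$rm=\mathrm{td}(A)\le rm'+(m'-1)+(r+2)|D|-1-r\kappa.$$
This implies $r\kappa\le2m-2$, a contradiction.

(ii) We use induction on $|D|$. Let $z$ have diameter $t>0$ and normalization $\widetilde z$. By (i),
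$$\|\mu_z\|\ge ct^{\kappa-1}\sum_{k<\kappa}|\mu_{\widetilde z}(y^k)|\ge ct^{\kappa-1}\|\mu_{\widetilde z}\|.$$
We may therefore assume that $z$ is normalized. If $\varepsilon(z)\ge1/(2m)$, use (b). Otherwise the segments joining $\theta_d$ to $\theta_d'$ leave a gap of length at least $1/(2m)$ in $[0,1]$, which splits $D$ in two. Apply (c) and the induction hypothesis to the part containing a longest segment. □

**Proposition 6** *On $\mathcal F_s$, we have $\delta_\kappa(f,g)\ge c\|f-g\|_\infty^\beta$ with*
$$\beta=\max\Big\{\kappa+\frac1{2s},\ (\kappa-1)\Big(1+\frac1{2s}\Big)\Big\}.$$

**Proof of Proposition 6.** Use the notation of Lemma 2, and consider the configuration $(f_d(x_0),g_d(x_0))_{d\le m}$. Let $\Lambda\ge8$ be a constant depending only on $A$, fixed below. Call $D$ *isolated* if the distance from its points to those of its complement is at least $\Lambda$ times its diameter. The full index set is isolated and not small.

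Let $D$ be minimal among the isolated sets that contain $\nu$ and are not small. Its diameter $R$ lies in $[\varepsilon/2,2L]$. Put $\eta=\varepsilon/R\le2$. Among the functions $f_d,g_d$ with $d\in D$, let $y_0$ be one that is smallest at $x_0$. Set
$$\widetilde f=\frac{f-y_0}R,\qquad\widetilde g=\frac{g-y_0}R,$$
$$z(x)=(\widetilde f_d(x),\widetilde g_d(x))_{d\in D},\qquad u(x)=(\mu_{z(x)}(y^k))_{1\le k\le\kappa}.$$

*Lower bound at $x_0$.* We claim that
$$|u(x_0)|\ge c\,\eta^{\kappa-1}. \tag{9}$$
By Proposition 5(i), it suffices to bound $\|\mu_{z(x_0)}\|$ from below. Let $\Theta=4\Lambda+3$. If $\eta\ge\Theta^{-m-1}$, use (b).

Otherwise, choose $t\in\{\Theta^{-2},\dots,\Theta^{-m-1}\}$ such that none of the distances $|\widetilde f_d(x_0)-\widetilde f_\nu(x_0)|$, $d\in D$, lies in $(t,\Theta t]$. Let $D'$ consist of the $d\in D$ for which this distance is at most $t$.

Since $\eta<t$, the points of $D'$ have diameter at most $4t<1$, and they lie at distance at least $4\Lambda t$ from the other points of $D$. So $D'$ is an isolated proper subset of $D$ containing $\nu$. By minimality it is small. Now (c) and Proposition 5(ii) give (9).

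*Choice of an interval.* Let $I_1=[x_0,x_0+c_1h\eta^{(\kappa-2)/s}]$. For small $c_1$ we have $I_1\subset I_0$, and (5) has two consequences on $I_1$.

- The configuration $z(x)$ lies in $[-2,2]$ and has diameter at least $1/2$.
- For $d\notin D$, the functions $\widetilde f_d,\widetilde g_d$ have a common constant sign and modulus at least $\Lambda/2$. The logarithms of their moduli have increments at most $C(|x-x'|/h)^{s_1}$.

Replacing the functions in $z$ by their Taylor polynomials at $x_0$ gives a vector polynomial $p$ of bounded degree, with $p(x_0)=u(x_0)$ and
$$\sup_{I_1}|u-p|\le C|I_1|^s/R\le Cc_1^s\eta^{\kappa-1}.$$
Let $U$ be a value of $p$ of maximal norm on $I_1$. By (9), $|U|\ge c\eta^{\kappa-1}$. Given $\varsigma\in(0,1/2)$, and for $c_1$ small enough, Markov's inequality provides a dyadic $I\subset I_1$ such that
$$|I|\ge c|I_1|,\qquad\sup_I|u-U|\le\varsigma|U|. \tag{10}$$

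*Elimination of the indices outside $D$.* Let $\Delta=(A(\widetilde f^k-\widetilde g^k))_{1\le k\le\kappa}$. By (4), $\|\Delta\|_*\le CR^{-\kappa}\delta_\kappa(f,g)$.

Let $(a_d^*)_{d\notin D}$ be the basis of $E_D$ dual to $(a_d)_{d\notin D}$. Define a linear map $\Phi(x)$ of $(\mathbb R^r)^\kappa$ by
$$(\Phi(x)v)_k=v_k-\sum_{d\notin D}q_{d,k}(x)\langle a_d^*,v_\kappa\rangle a_d,\qquad q_{d,k}=\frac{\widetilde f_d^k-\widetilde g_d^k}{\widetilde f_d^\kappa-\widetilde g_d^\kappa}.$$
In $q_{d,k}$ the common factor $\widetilde f_d-\widetilde g_d$ is cancelled. Numerator and denominator are then sums of monomials of one sign. Hence $|q_{d,k}|\le2/\Lambda$ for $k<\kappa$, and on $I_1$
$$\|\Phi(x)\|\le C,\qquad\|\Phi(x)-\Phi(x')\|\le C(|x-x'|/h)^{s_1}. \tag{11}$$

The map $\Phi$ annihilates the contribution to $\Delta$ of each $d\notin D$, so $\Phi\Delta=\Phi u$. Moreover, $(\Phi u)_\kappa=\pi_Du_\kappa$, and $|(\Phi u)_k-u_k|\le C|u|/\Lambda$ for $k<\kappa$. By Proposition 5(i), we can fix $\Lambda$, depending only on $A$, so that
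$$|\Phi(x)u(x)|\ge c_2|u(x)|,\qquad x\in I_1. \tag{12}$$

Now choose $\varsigma$, and then $c_1$, small enough. By (10), (11) and (12), $\Phi u$ stays on $I$ within $c_2|U|/4$ of a fixed vector of norm at least $c_2|U|/2$. Lemma 1 then gives
$$c|I|\eta^{\kappa-1}\le\Big|\int_I\Phi\Delta\Big|\le C|I|^{1/2}R^{-\kappa}\delta_\kappa(f,g),$$
and so
$$\delta_\kappa(f,g)\ge c\,\varepsilon^{\kappa+1/(2s)}\,\eta^{(\kappa-2)/(2s)-1}.$$
Conclude with $\eta\le2$ if $2s\ge\kappa-2$, and with $\eta\ge\varepsilon/(2L)$ otherwise.

For constant functions, (9) and (12) give $|\Delta|\ge c\eta^{\kappa-1}$, which implies (2). □

**Proposition 7** *Let $K\ge3$ be odd, $2\le r<m$ and $rK\le2m-2$. For every $A$ in some nonempty open set of schemes, there are $\theta\ne\theta'$ in $[-1,1]^m$ with $A\theta^k=A\theta'^k$ for all $k\le K$.*

**Proof of Proposition 7.** Consider first arbitrary real columns $a_d$. Call a solution of $\mu_z(y^k)=0$, $1\le k\le K$, *regular* if the differential of these equations in $z$ is onto. Equivalently, no nonzero vector polynomial $p$ of degree less than $K$ satisfies
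$$\langle a_d,p(\theta_d)\rangle=\langle a_d,p(\theta_d')\rangle=0\quad\text{for all }d. \tag{13}$$

*One row and $(K+3)/2$ columns.* Take $\theta_d=d=-\theta_d'$. The even equations hold automatically. By Vandermonde's determinant, the $(K+1)/2$ odd equations are solved by a row with no zero entry. Then (13) gives $p$ a total of $K+3$ roots, so the solution is regular.

*Two rows and $K+1$ columns.* Let $P$ have degree $K$ and a set $S$ of $K$ simple real roots. Let $S'$ consist of three real solutions of $P=t$, for a small $t\ne0$. Let $\Pi$ be the monic polynomial with root set $S\cup S'$, and put $v_y=(1,y)/\Pi'(y)$ for $y\in S\cup S'$.

By Lagrange interpolation, $\sum_yv_yG(y)=0$ whenever $\deg G\le K$. Taking $G=P$ and $G=1$ shows that the $v_y$ sum to zero over $S'$ and over $S$.

Order $S$ as $y_1,y_2,\dots$ so that the partial sums $b_l=v_{y_1}+\dots+v_{y_l}$ have $b_l,b_{l+1}$ independent for $l\le|S|-2$. This can be done greedily, since at least two vectors remain at each step and no two $v_y$ are parallel. Give the pair $(y_l,y_{l+1})$ the column $b_l$, and treat $S'$ in the same way.

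This uses $K+1$ columns, and $\mu_z(G)=\sum_yv_yG(y)$, so we have a solution. Under (13), $p$ vanishes at the $K-1$ interior points of the two chains. So $p$ is a constant vector times the polynomial with exactly these roots. That vector is orthogonal to the first $v_y$ of each chain, hence is zero. The solution is regular.

*Assembly.* Take $\lfloor r/2\rfloor$ copies of the second example, and one copy of the first if $r$ is odd, on disjoint sets of rows. Use affine maps to make each first pair equal to $(0,1)$, and merge the first indices into one. This uses $1+\lceil rK/2\rceil\le m$ columns. Complete with zero columns and pairs $(0,0)$.

In each copy the differential remains onto when the first pair is held fixed. Indeed, infinitesimal affine maps lie in its kernel and move that pair arbitrarily. So the assembled solution is regular. By the implicit function theorem, all nearby matrices admit a solution with $\theta\ne\theta'$.

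Choose a nearby matrix of rank $r$ with no zero in its first row. Changing the sign of a column and exchanging $\theta_d$ with $\theta_d'$ preserves the equations, so we may make this row positive. Add large multiples of it to the other rows and normalize the rows. The result is a scheme with positive entries, all of whose neighbors admit a solution. The solutions can be scaled into $[-1,1]^m$. □

### 7.2 Proofs of the main results

**Proof of Theorem 1.** Let $q=\lceil m/r\rceil$, and let the rows of an $r\times m$ matrix $A$ span all the $w(i)$. The map
$$\theta\mapsto(A\theta,A\theta^3,\dots,A\theta^{2q-3})\in\mathbb R^{r(q-1)} \tag{14}$$
is odd, and $r(q-1)<m$. By the Borsuk–Ulam theorem it vanishes at a unit vector $\theta$.

Put $\theta'=-\theta$. Even powers of $\theta$ and $\theta'$ agree, so $A\theta^k=A\theta'^k$ for all $k<\kappa_0$. Some coordinate of $\theta$ has modulus at least $m^{-1/2}$, and Proposition 2 applies. □

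**Proof of Theorem 2.** Combine Propositions 1 and 3. □

**Proof of Theorem 3.** When $2s\ge\kappa_1-2$, Proposition 6 holds with $\beta=\kappa_1+1/(2s)$. Proposition 1 then gives (i).

For (ii), let $q=\lceil m/r\rceil$ and choose $D\ni\nu$ with $|D|=r(q-1)+1$. The map (14) vanishes at a unit vector $\theta$ supported on $D$. If $\theta_\nu=0$, normalizing $(\theta,-\theta)$ gives a limit on $D\setminus\{\nu\}$ of order at least $2(q-1)$, contradicting (8). So $\theta_\nu\ne0$, and Proposition 2 applies to $f_\nu$.

For (iii), apply Proposition 7 with $K=\kappa_1-1$, and then Proposition 2. □

**Proof of Theorem 4.** Write $q=\lceil(m-1)/(r-1)\rceil$ and $\kappa=\kappa_2=2q-1$.

*Lower bounds.* Let $V_i'$ be independent auxiliary labels with distribution $w(1)$, and set $U_i=\theta_{V_i}-\theta_{V_i'}$. For odd $k$, the moment $\mathbb EU_i^k$ is odd in $\theta$ and linear in $w(i)$. By symmetry it vanishes when $w(i)=w(1)$.

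Making it vanish for all $i$ and all odd $k<\kappa$ therefore takes at most $(r-1)(q-1)\le m-2$ equations. By the Borsuk–Ulam theorem they have a solution on the unit sphere of $w(1)^\perp$. Then $U_i$ and $-U_i$ share their moments of order less than $\kappa$.

Let $t(x)$ be as in the proof of Proposition 2, now with an arbitrary sign on each cell. With independent standard Gaussian variables $Z_i$, take
$$f=t\theta,\qquad\xi_i=Z_i-t(X_i)\theta_{V_i'}.$$
This noise is conditionally centered because $\langle w(1),\theta\rangle=0$. Its conditional moments are polynomials in $t$ with bounded coefficients. So $(\mathrm U_\kappa)$ holds for $B\ge B_0(m)$ and $c_0$ small.

Since $Y_i=t(X_i)U_i+Z_i$, inequality (3) and the rest of the proof of Proposition 2 give $R_n\ge c\,v_n(\kappa)$.

For the two constant choices $t=\pm cn^{-1/(2\kappa)}$, the noise is independent of $X_i$ and the total divergence is bounded. The two-point bound gives $R_n\ge cn^{-1/\kappa}$.

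*Upper bound.* Take a block scheme whose first block is $\{1\}$ and whose other blocks have size at most $q$. In Section 4, replace $H_k(Y_i)$ by $Y_i^k$, and replace $Af^k$ by
$$G_k(f,\rho)=\sum_{l=0}^k\binom kl\rho_{k-l}\,Af^l,\qquad\rho_0=1,\quad\rho_1=0.$$
Fit the pair $(f,\rho)$ over the classes $\mathcal F_t\times\mathcal H^t(B)^{\kappa-1}$.

Write $\Delta\approx\Delta'$ if $\|\Delta-\Delta'\|_*\le C\lambda_n$. By Lemma 1, this relation is preserved under multiplication by functions in Hölder balls of order $s$. As in Proposition 1, with probability at least $1-Cn^{-2}$, the fit $(\widehat f,\widehat\rho)$ lies in the class with $t=s$, and $G_k(\widehat f,\widehat\rho)\approx G_k(f,\rho)$ for all $k\le\kappa$.

For $k=1$ this says $A\widehat f\approx Af$. Hence $\widehat f_1\approx f_1$, and so $\widehat f_1^k\approx f_1^k$ for all $k\le\kappa$. Suppose that $\widehat\rho_l\approx\rho_l$ and $A\widehat f^l\approx Af^l$ for all $l<k$. Then
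$$A(\widehat f^k-f^k)+(\widehat\rho_k-\rho_k)(1,\dots,1)^T\approx0.$$
The first coordinate gives $\widehat\rho_k\approx\rho_k$, and then $A\widehat f^k\approx Af^k$. By induction, $\delta_\kappa(f,\widehat f)\le C\lambda_n$. Proposition 3 completes the proof. □
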